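# On Majority Circuits for Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paturi and Saks showed that parity has depth-$d$ threshold circuits with unit weights and $n^{1+O(\phi^{-d})}$ edges, where $\phi\approx1.618$ is the golden ratio, and they tried to prove this trade-off optimal. The best known lower bound has $2$ in place of $\phi$. For majority circuits, in which an edge of weight $w$ counts as $|w|$ edges, we lower the base to $\sqrt{7/2}\approx1.871$. At depth 3, we show that their bound $n^{3/2}$ is optimal up to logarithmic factors when the second-level gates have equal fan-in. Our restrictions are found algebraically, by proving that certain products do not vanish on the cube. We conjecture that $\phi$ is the true base.

## 1 Introduction

How many connections does a network of threshold gates need when its depth is prescribed? Paturi and Saks [11] took parity as the test case. They constructed depth-$d$ circuits with $n^{1+O(\phi^{-d})}$ edges. For polynomially bounded weights, they proved the construction nearly optimal at depth 2 and announced a lower bound of $n^{1.2-\epsilon}$ at depth 3.

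Impagliazzo, Paturi and Saks [7] proved a lower bound of $n^{1+\Omega(c^{-d})}$ with $c=1+\sqrt2$. Zhou and Li [15] recently obtained $c=2$, and showed that their one-step restriction is optimal among those that round an interior point of the cube independently. The base $c$ matters beyond parity. Chen and Tell [1] showed that such bounds for every $c>1$, for certain $NC^1$-complete problems, would separate $TC^0$ from $NC^1$.

We study *majority circuits*, the usual model for $TC^0$, which includes the construction of [11]. We prove two results.

1. Parity requires size $n^{1+\Omega(c^{-d})}$ with $c=\sqrt{7/2}$ (Theorem 2).
2. Suppose a depth-3 circuit for parity has total weight $E$ entering its first level, and $N$ gates of fan-in at most $F$ at its second. Then $ENF=\Omega(n^3/\log^2n)$ (Theorem 3). The construction achieves $ENF=O(n^3)$ throughout the range $n\le E\le n^2$.

The table gives the exponent of $n$, ignoring logarithmic factors.

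| depth | 3 | 4 | 5 | 6 | base |
|---|---|---|---|---|---|
| lower bound [7] | 7/6 | 17/16 | 41/40 | 99/98 | 2.414 |
| lower bound [15] | 4/3 | 8/7 | 16/15 | 32/31 | 2 |
| **Theorem 2** | **7/5** | **7/6** | **49/45** | **49/47** | **1.871** |
| upper bound [11] | 3/2 | 5/4 | 8/7 | 13/12 | 1.618 |

These results fall short of showing that the golden ratio is optimal. Also, the bounds of [7, 15] allow arbitrary real weights, while Theorem 2 charges for weight.

The proof alternates two ways of removing a level. If each variable is read $\delta$ times, both keep about a $1/\delta$ fraction of the variables, compared with $\delta^{-2}$ in [7] and $\delta^{-3/2}$ in [15]. The first turns every bottom gate into a function of one variable. The second only turns them into functions of $O(\log n)$ variables, but it makes all except about a $\delta^{-1/2}$ fraction of them constant. It rests on a Hall-type condition for products of linear forms, which we derive from a vanishing theorem for hyperplane arrangements.

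## 2 Majority Circuits for Parity: Upper Bounds

A gate with weights $w_i$ and threshold $\theta$ outputs 1 on $y\in\{0,1\}^k$ if $\sum w_iy_i>\theta$, and 0 otherwise. In a *majority circuit* all weights are integers. The *weight* of a set of edges is the sum of their $|w_i|$, and the *size* of the circuit is the weight of all its edges. We may assume that $\theta\in\mathbf Z+\frac12$ and $|\theta|\le\sum|w_i|+\frac12$.

As in [11], circuits are layered: sources are at level 0, and gates at level $i$ read only level $i-1$. Layering multiplies the size by at most the depth. A *parity function* is the sum of the variables modulo 2, or its complement. Its restriction to a subcube is again a parity function. Logarithms are to base 2.

Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers.

**Theorem 1 (Paturi and Saks)** *For fixed $d\ge2$, parity has depth-$d$ majority circuits of size $O(n^{1+1/(f_{d+1}-1)})$.*

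We recall the construction. The parity of $k$ bits is the alternating sum of the $k$ gates that test whether at least $1,2,\dots,k$ of the bits are 1. Suppose level $i$ has $m_{i-1}$ gates, which represent in this way the parities of $m_i$ blocks of variables. Level $i+1$ merges these into $m_{i+1}$ blocks, using $O(m_{i-1}m_i/m_{i+1})$ edges of weight $\pm1$. Start with $m_{-1}=m_0=n$, and allow $W$ edges per level. Then $W/m_i=(W/n)^{f_{i+2}}$, and setting $m_{d-1}=1$ gives the theorem.

At depth 3, first-level blocks of size $k$ give $E\le nk$, $N=\lceil n/k\rceil$ and $F=n$.

## 3 Majority Circuits for Parity: Lower Bounds

The optimality question of [11] takes the following form here.

**Conjecture 1** *For every fixed $d\ge2$, the exponent in Theorem 1 is best possible.*

### 3.1 Circuits with Local Sources

A *$t$-circuit* is a majority circuit whose sources are arbitrary Boolean functions, each depending on at most $t$ variables. Ordinary circuits are 1-circuits. We discard unused sources and absorb constant ones into the thresholds.

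The *load* of a variable is the weight of the edges leaving the sources that depend on it. A circuit *has load $\delta$* if every variable has load at most $\delta$. We use two observations.

- If the average load is at most $\delta$, then fixing at most half of the variables gives a circuit with load $2\delta$.
- Suppose every first-level gate depends on at most $t$ variables on some subcube. Regarding these gates as sources gives a $t$-circuit on that subcube, with one level fewer and no larger size.

### 3.2 Rational Approximation and the First Restriction

Paturi and Saks applied Newman's approximation of $|x|$ [10] to threshold gates. We use polynomials of the same kind to find an uncut edge inside the support of a given polynomial.

**Lemma 1** *Let $\psi$ be a real polynomial that is not identically zero on $\{0,1\}^n$. Let $g_1,\dots,g_k$ be polynomials of degree at most $t$ with $1\le|g_i|\le2^r$ on the cube, where $r\ge1$ is an integer. If $\deg\psi+kt(r+1)\le n/3$, there is an edge of the cube such that $\psi$ is nonzero at both ends and no $g_i$ changes sign.*

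**Proof:** Put $q(a)=\prod_{i=0}^r(a+2^i)$ and $v(a)=(q(a),q(-a))\in\mathbf R^2$. Let $1\le a\le2^r$. Every ratio $|2^i-a|/(2^i+a)$ is at most 1, and the ratios for two consecutive powers of 2 enclosing $a$ are at most $1/3$. So $|q(-a)|\le q(a)/9$. Consequently, if $a,b$ have opposite signs and absolute values in $[1,2^r]$, then
$$|\langle v(a),v(b)\rangle|\le\tfrac29\,\|v(a)\|\,\|v(b)\|.$$

Let $\Psi=\psi\cdot v(g_1)\otimes\cdots\otimes v(g_k)$, which is nonzero wherever $\psi$ is. Write $x^j$ for $x$ with bit $j$ flipped. If the lemma fails, then $\langle\Psi(x),\Psi(x^j)\rangle\le\frac29\|\Psi(x)\|\|\Psi(x^j)\|$ for all $x$ and $j$. Hence
$$\sum_{x,j}\langle\Psi(x),\Psi(x^j)\rangle\le\frac{2n}9\sum_x\|\Psi(x)\|^2 .$$
A character of degree $s$ is an eigenvector of the adjacency matrix of the cube, with eigenvalue $n-2s$. The coordinates of $\Psi$ have degree at most $n/3$, so the left side is at least $\frac n3\sum_x\|\Psi(x)\|^2$. This is a contradiction. ∎

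The next proof multiplies all the relevant equations that fail at an extremal vertex. Related devices appear in work on hyperplane covers [9, 13]. The sets $I_s$ are needed only for Theorem 3.

**Lemma 2** *Let $T$ be a $t$-circuit on $n$ variables with load $\delta\ge1$, and let $1\le m\le n/(8t\delta)$. Let $I_1,\dots,I_m$ be sets of at most $n/(18t\log n)$ first-level gates each. There is a subcube with free variables $j_1,\dots,j_m$ on which*

1. *every first-level gate depends on at most one variable, and*
2. *for each $s$, no gate of $I_s$ depends on $j_s$.*

**Proof:** We choose the free variables one at a time. After $s$ steps the variables are partitioned into $J=\{j_1,\dots,j_s\}$, a set $B$ whose values have been fixed, and a remainder $R$. We maintain $|J\cup B|\le t\delta s$. We also maintain that if a source depends on a variable of $J$, then all its other variables are in $B$.

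For $x\in\{0,1\}^R$, let $C_x$ be the subcube in which $R$ is set to $x$ and $J$ is free. Call $x$ *good* if conclusions 1 and 2, for $j_1,\dots,j_s$, hold on $C_x$. Our last invariant is that a good point exists. All this is trivial for $s=0$, and for $s=m$ it proves the lemma.

Let $s<m$. The weighted sum at a first-level gate $h$ has the form
$$a_h(x)+\sum_{j\in J}u_{h,j}z_j,\qquad x\in\{0,1\}^R,\ z\in\{0,1\}^J.$$
Here $a_h$ is an integer-valued polynomial of degree at most $t$, and the $u_{h,j}$ are integers with $\sum_h|u_{h,j}|\le\delta$. The restriction of $h$ to $C_x$ is determined by $a_h(x)$. It is nonconstant exactly when $a_h(x)$ lies in a certain set $Z_h$ of $\sum_j|u_{h,j}|$ consecutive integers.

Choose a good point $x^*$ for which the set $A$ of first-level gates that are nonconstant on $C_{x^*}$ is smallest. Define
$$\psi(x)=\prod_h\ \prod_{c\in Z_h,\ c\ne a_h(x^*)}(a_h(x)-c).$$
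Then $\psi(x^*)\ne0$ and $\deg\psi\le t\delta s\le n/8$.

Suppose $\psi(x)\neq0$. Each gate outside $A$ is constant on $C_x$. Each gate in $A$ is either constant on $C_x$ or has the same restriction as on $C_{x^*}$. Thus $x$ is good. By the minimality of $A$, *every* gate in $A$ has the same restriction on $C_x$ as on $C_{x^*}$.

Apply Lemma 1 on $\{0,1\}^R$ to $\psi$ and the polynomials $2(a_h-\theta_h)$, $h\in I_{s+1}$, where $\theta_h$ is the threshold of $h$. The weight entering a gate is at most $\delta n\le n^2/8$, so these polynomials take odd values of magnitude at most $n^2$. Since $n\ge8$, we can take $r+1\le3\log n$. The degree condition holds because $n/8+n/6=7n/24\le|R|/3$. We obtain an edge $\{x,x^j\}$.

Consider the subcube $C_x\cup C_{x^j}$. A gate in $A$ has the same restriction on both halves, so it does not depend on $j$. A gate outside $A$ is constant on each half, so it depends at most on $j$. If that gate is in $I_{s+1}$, the two constants agree, since they agree at $z=0$. So both conclusions hold with $j_{s+1}=j$.

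Move $j$ into $J$. Move into $B$ the at most $(t-1)\delta$ other variables of $R$ that share a source with $j$, fixing them as in $x$. No old variable of $J$ shares a source with $j$, because $j$ was in $R$. The remaining coordinates of $x$ form a good point, and all the invariants are restored. ∎

### 3.3 Products of Linear Forms

A product of linear forms need not have a multilinear monomial, as $(x+y)(x-y)$ shows. We prove that two designated variables per form suffice, whatever the other coefficients are.

**Lemma 3** *Let $\ell_1,\dots,\ell_k$ be complex linear forms in $x_1,\dots,x_{2k}$. Suppose that $x_{2g-1}$ and $x_{2g}$ have nonzero coefficients in $\ell_g$, for every $g$. Then some multilinear monomial has a nonzero coefficient in $P=\ell_1\cdots\ell_k$.*

The method is that of Esnault, Schechtman and Viehweg [5]. Its use here was suggested by Saito's bound on the roots of the Bernstein–Sato polynomial of an arrangement [12]. We need three standard facts about a finite set of hyperplanes in a complex projective space $\mathbf P$. A *flat* is a nonempty intersection of one or more of the hyperplanes.

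**Fact 1 ([3, 5])** *Blowing up the flats in order of increasing dimension gives a birational morphism $\pi:X\to\mathbf P$, with $X$ smooth and projective. The preimage of the hyperplanes is a simple normal crossing divisor $D=\sum_LD_L$, with one component for each flat $L$, and $\pi(D_L)=L$. A linear form has order 1 along $D_L$ if it vanishes on $L$, and order 0 otherwise. The Jacobian of $\pi$ has order $\operatorname{codim}L-1$ along $D_L$.*

**Fact 2 ([5])** *$H^q(X,\Omega^p_X(\log D))=0$ for all $p$ and all $q>0$.*

For an integer divisor $G=\sum e_LD_L$, let $K(G)$ be the complex of sheaves $\Omega_X^\bullet(\log D)(-G)$, with the exterior derivative.

**Fact 3 ([6, §2])** *If $e_L\ne0$, the inclusion $K(G+D_L)\subset K(G)$ is a quasi-isomorphism.*

Indeed, if $D_L$ is locally $y=0$, the Lie derivative along $y\,\partial/\partial y$ acts on the quotient complex as multiplication by $e_L$. It is null-homotopic by Cartan's formula, so the quotient is exact.

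**Proof of Lemma 3:** Take the hyperplanes $x_i=0$ and $\ell_g=0$ in $\mathbf P^{s}$, where $s=2k-1$. Consider the rational function and the top-degree form
$$\Phi=\frac{P^2}{x_1\cdots x_{2k}},\qquad\omega=d\log\frac{x_2}{x_1}\wedge\cdots\wedge d\log\frac{x_{2k}}{x_1}.$$
For a flat $L$, let $S_L$ be the set of coordinates that vanish on $L$. The divisor of $\Phi$ on $X$ is $G=\sum e_LD_L$, where
$$e_L=2\,|\{g:\ell_g\text{ vanishes on }L\}|-|S_L|.$$
Put $G_0=\sum\min(e_L,1)D_L$. Repeated use of Fact 3 shows that $K(G)\subset K(G_0)$ is a quasi-isomorphism.

We claim that $\omega$ is a global section of the top term of $K(G_0)$. Its order along $D_L$ is $\operatorname{codim}L-1-|S_L|\ge-1$. So it suffices to show that $e_L\le0$ whenever this order is $-1$. In that case $L$ is the coordinate subspace defined by $S_L$. Every $\ell_g$ that vanishes on $L$ then has both of its designated variables in $S_L$. These pairs are disjoint, so $e_L\le0$, as claimed.

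Thus $\omega$ defines a class in the hypercohomology group $\mathbf H^s(X,K(G_0))\cong\mathbf H^s(X,K(G))$. The terms of $K(G)$ are $\Phi\cdot\Omega_X^p(\log D)\cong\Omega_X^p(\log D)$, which have no higher cohomology by Fact 2. Hence its hypercohomology is computed by global sections. So there is a global logarithmic $s$-form $\eta$ such that $\omega-\Phi\eta$ has class zero in $\mathbf H^s(X,K(G_0))$.

On $\mathbf P^s$, the form $\eta$ has at most simple poles, all along our hyperplanes. Therefore $\eta=(Q/P)\,\omega$ for a homogeneous polynomial $Q$ of degree $k$, and
$$\omega-\Phi\eta=\Big(1-\frac{PQ}{x_1\cdots x_{2k}}\Big)\omega. \tag{1}$$
This form is holomorphic on the torus $U=\{x_1\cdots x_{2k}\ne0\}$.

If $D_L$ meets $\pi^{-1}(U)$, then $S_L$ is empty and $e_L\ge2$. So on $\pi^{-1}(U)$ the complex $K(G_0)$ equals $\Omega^\bullet(\log D)(-D)$, a subcomplex of the holomorphic de Rham complex. It follows that the pullback of (1) has de Rham class zero on $\pi^{-1}(U)$. The map $\pi^{-1}(U)\to U$ is proper of degree one, so pullback is injective on complex cohomology. Hence (1) is exact on $U$.

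Integrating (1) over the cycle $|x_1|=\cdots=|x_{2k}|$ extracts its constant term, which must be zero. So the coefficient of $x_1\cdots x_{2k}$ in $PQ$ is 1. In particular, some monomial of $P$ divides $x_1\cdots x_{2k}$. ∎

**Lemma 4** *Suppose that, in a finite list of real affine functions, any $s$ members together involve at least $2s$ variables, for every $s$. Then there is a Boolean point at which none of them vanishes.*

**Proof:** Let there be $k$ functions. By Hall's theorem we can designate disjoint pairs of variables, one pair occurring in each function. Set all other variables to 0. The product of the functions has degree $k$, and by Lemma 3 it contains a multilinear monomial of degree $k$. The reductions $x_i^2\to x_i$ lower the degree, so they do not change its coefficient. Thus the product is not identically zero on the cube. ∎

### 3.4 The Second Restriction

We choose the free variables at random. Where gates are too crowded for Lemma 4, we fix their inputs at random and use the Littlewood–Offord inequality, in the spirit of [2, 8]. Lemma 4 then makes all the other gates constant.

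**Fact 4 (Erdős [4])** *Let $y_1,\dots,y_{b-1}$ be independent uniform bits, and let $|w_i|\ge w>0$. Then $\sum w_iy_i$ lies in a given half-open interval of length $w$ with probability at most $1/\sqrt b$.*

**Lemma 5** *Let $T$ be a 1-circuit on $n$ variables with load $\delta\ge1$ and size at most $W$, where $W\ge n$. Put $p=1/(300\delta)$ and $t=\lceil4\log W\rceil$, and suppose $pn\ge100$. There is a subcube of dimension at least $pn/4$ on which*

1. *every first-level gate depends on at most $t$ variables, and*
2. *the edges leaving the nonconstant first-level gates have weight at most $6t\sqrt p\,W$.*

**Proof:** After adjusting thresholds, write the sum at a first-level gate $h$ as $\sum_iw_{h,i}x_i$, where $\sum_h|w_{h,i}|\le\delta$. The *support* of $h$ is the set of $i$ with $w_{h,i}\ne0$. Let $c_h$ be the weight leaving $h$.

*The free variables.* Put each variable in $J$ independently with probability $p$. List the support of $h$ by decreasing $|w_{h,i}|$. Let $b_h$ be the position of the first member of $J$ in this list, or $\infty$ if there is none. We can fix $J$ with the following properties.

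- (a) $pn/2\le|J|\le2pn$.
- (b) If $S$ is the union of the supports of $s\ge1$ gates, then $|J\cap S|\le6p|S|+2s\log W$.
- (c) $\sum_hc_h/\sqrt{b_h}\le6\sqrt p\,W$.

To see this, note that (a) fails with probability less than $1/100$, by Chernoff's bound. A binomial variable is at least $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. So (b) fails with probability at most $\sum_{s\ge1}W^sW^{-2s}<1/100$. Finally,
$$\mathbf E\big[b_h^{-1/2}\big]\le\sum_{b\le1/p}\frac p{\sqrt b}+\sqrt p\le3\sqrt p,$$
so (c) fails with probability at most $1/2$.

*The crowded gates.* Put $r_h=\sum_{j\in J}|w_{h,j}|$ and $a_h(x)=\sum_{i\notin J}w_{h,i}x_i$. Once the variables outside $J$ are fixed, $h$ is constant unless $a_h(x)$ lies in a certain set $Z_h$ of $r_h$ integers.

For a set $A$ of gates, let $r(A)=\sum_{h\in A}r_h$, and let $\Gamma(A)$ be the set of variables outside $J$ in their supports. Choose a set $C$ of gates, possibly empty, that maximizes $2r(C)-|\Gamma(C)|$. Put $Y=\Gamma(C)$. Comparison with the empty set gives
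$$|Y|\le2r(C)\le2\delta|J|\le4n/300.$$
Comparison with $C\cup A$ gives
$$|\Gamma(A)\setminus Y|\ge2r(A)\qquad\text{for every }A\text{ disjoint from }C.$$
So for *every* assignment to $Y$, the functions $a_h-c$, with $h\notin C$ and $c\in Z_h$, satisfy the hypothesis of Lemma 4. We can therefore fix the remaining variables outside $J$ so that every gate outside $C$ is constant. This does not affect the gates in $C$, whose supports lie in $Y\cup J$.

*Shrinking $J$.* While some gate of $C$ has more than $t$ free variables of $J$ in its support, set those variables to 0. Suppose this happens for $s$ gates, and let $S\subseteq Y\cup J$ be the union of their supports. The number of variables lost is $|J\cap S|\ge st\ge4s\log W$. By (b),
$$|J\cap S|\le12p|S|\le12p\Big(\frac{4n}{300}+\frac{2n}{300}\Big)<\frac{pn}4 .$$
At least $pn/4$ variables remain free, and conclusion 1 holds.

*Fixing $Y$.* Choose the assignment to $Y$ uniformly at random. A gate with $b_h=\infty$ is constant. Let $h\in C$ have $b_h<\infty$, and put $w=\max_{j\in J}|w_{h,j}|$. The first $b_h-1$ variables in its list belong to $Y$ and have weights of magnitude at least $w$. Since $h$ has at most $t$ free variables, it is nonconstant only if $a_h$ falls in a fixed open interval of length at most $tw$. By Fact 4, this has probability at most $t/\sqrt{b_h}$. By (c), some assignment to $Y$ gives conclusion 2. ∎

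### 3.5 The Size–Depth Trade-off

Lemma 5 reduces the weight entering the next level, but it applies only to 1-circuits and produces a $t$-circuit. Lemma 2 accepts a $t$-circuit and produces a 1-circuit. We use them alternately. Define
$$\nu_1=1,\qquad\nu_2=2,\qquad\nu_{d+2}=\tfrac72\,\nu_d .$$

**Theorem 2** *For fixed $d\ge2$, every depth-$d$ majority circuit that computes parity on $n$ variables has size at least*
$$n^{1+1/(\nu_d-1)}\big/(\log n)^{O(1)} .$$

**Proof:** Fix $W\ge2$. Write $A\lesssim B$ if $A\le C(\log W)^CB$ for a constant $C$ depending only on $d$. We prove the following by induction on $d$: if a depth-$d$ 1-circuit of size at most $W$ computes a parity function of $m\ge1$ variables, then
$$W\lesssim\rho^{\nu_d},\qquad\text{where }\rho=W/m\ge1. \tag{2}$$

For $d=1$ we must have $m=1$, and (2) holds. For $d\ge2$, first fix at most half of the variables to obtain load $2\rho$.

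Let $d=2$. If $m\ge64\rho$, Lemma 2 yields a single threshold gate that computes a parity function of two variables, which is impossible. So $W=m\rho<64\rho^2$.

Let $d\ge3$. If the hypothesis $pn\ge100$ of Lemma 5 fails, then $m\lesssim\rho$ and (2) holds. Otherwise that lemma gives a $t$-circuit of depth $d-1$, with $t\lesssim1$, on $m_1\gtrsim m/\rho$ variables. The sum of its loads is at most $6t^2\sqrt p\,W\lesssim W/\sqrt\rho$. After fixing at most half of its variables, it has load $\delta_1\ge1$ with
$$\delta_1\lesssim\frac{W/\sqrt\rho}{m/\rho}=\rho^{3/2}.$$
Put $\mu=m_1/(16t\delta_1)\gtrsim m/\rho^{5/2}$. If $\mu<1$, then $W\lesssim\rho^{7/2}$ and (2) holds. Otherwise Lemma 2 gives a 1-circuit of depth $d-2$ that computes a parity function of $m_2=\lfloor\mu\rfloor$ variables. Since $W/m_2\lesssim\rho^{7/2}$, induction gives
$$W\lesssim(W/m_2)^{\nu_{d-2}}\lesssim\rho^{\nu_d}.$$

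Finally, apply (2) with $m=n$ and with $W$ the size of the given circuit. We may assume $W\le n^2$, so $\log W=O(\log n)$. Rearranging proves the theorem. ∎

**Remark:** If Lemma 5 extended to $t$-circuits with polylogarithmic losses, it could be used at every level. The base would then be $(3+\sqrt{17})/4\approx1.781$. We do not know whether it extends.

### 3.6 Depth Three

At the last hidden level, the gates need not become constant. It is enough that each of them miss one variable, and the sets $I_s$ in Lemma 2 arrange this. For gates of very large fan-in we use the following bound instead.

**Fact 5 (Wang and Zhang [14])** *For $m\ge2$, any set of hyperplanes that strictly separates the ends of every edge of the $m$-cube has size $\Omega(m/\log m)$.*

For integer weights bounded by a polynomial in $m$, this is Lemma 1 with $\psi=1$.

**Theorem 3** *Let a layered depth-3 threshold circuit compute parity on $n$ variables. Suppose the edges entering its first level have integer weights, of total weight $E$. Suppose its second level has $N$ gates, each with at most $F$ incoming edges. The weights at the second and third levels may be arbitrary reals. Then*
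$$ENF=\Omega(n^3/\log^2n).$$
*In particular, the minimum size of a depth-3 majority circuit for parity whose second-level gates have equal fan-in lies between $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2})$.*

**Proof:** Assume $n$ is large. At most $NF$ first-level gates feed the second level, and one of them must change value along each edge of the cube. So $NF=\Omega(n/\log n)$ by Fact 5. This proves the theorem if $E\ge n^2/64$.

Suppose $E<n^2/64$. Fix variables so that $n'\ge n/2$ remain, with load $\delta=2E/n\ge1$. Put
$$m=\lfloor n'/(8\delta)\rfloor,\qquad M=\lfloor n'/(18\log n')\rfloor .$$
Then $m\ge2$ and $m\ge n^2/(64E)$. Lemma 2 concerns only the first level, so it applies with $t=1$.

Suppose first that $F>M$. On the subcube given by Lemma 2, the second-level gates are threshold functions of $m$ variables. One of them changes value along each edge, so $N=\Omega(m/\log m)$ by Fact 5. Hence $NF=\Omega(mn/\log^2n)$.

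Now suppose that $F\le M$. We claim that $N>m\lfloor M/F\rfloor$. If not, divide the second-level gates into $m$ groups of at most $\lfloor M/F\rfloor$ gates. Let $I_s$ be the set of first-level gates that feed group $s$, so that $|I_s|\le M$. On the subcube given by Lemma 2, no gate of group $s$ depends on $j_s$.

Let $H(z)$ be the weighted sum at the output gate minus its threshold, on this subcube. We may perturb the threshold so that $H$ is never zero. Each term of $H$ misses a variable, so
$$\sum_{z\in\{0,1\}^m}(-1)^{z_1+\cdots+z_m}H(z)=0.$$
But the circuit computes a parity function, so all the summands have the same sign. This contradiction proves the claim, and gives $NF\ge mM/2=\Omega(mn/\log n)$.

In both cases $ENF=\Omega(n^3/\log^2n)$. If all second-level gates have fan-in $F$, the size is at least $E+NF\ge2\sqrt{ENF}$. The upper bound is the construction of Section 2. ∎

## References

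[1] Chen, L. and Tell, R., Bootstrapping Results for Threshold Circuits "Just Beyond" Known Lower Bounds, *Proceedings of the 51st ACM Symposium on Theory of Computing*, 34–41, 2019.

[2] Chen, R., Santhanam, R. and Srinivasan, S., Average-Case Lower Bounds and Satisfiability Algorithms for Small Threshold Circuits, *Theory of Computing*, **14**, 2018.

[3] De Concini, C. and Procesi, C., Wonderful Models of Subspace Arrangements, *Selecta Mathematica*, **1**, 459–494, 1995.

[4] Erdős, P., On a Lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society*, **51**, 898–902, 1945.

[5] Esnault, H., Schechtman, V. and Viehweg, E., Cohomology of Local Systems on the Complement of Hyperplanes, *Inventiones Mathematicae*, **109**, 557–561, 1992.

[6] Esnault, H. and Viehweg, E., *Lectures on Vanishing Theorems*, Birkhäuser, 1992.

[7] Impagliazzo, R., Paturi, R. and Saks, M.E., Size–Depth Tradeoffs for Threshold Circuits, *SIAM Journal on Computing*, **26**, 693–707, 1997.

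[8] Kane, D.M. and Williams, R., Super-Linear Gate and Super-Quadratic Wire Lower Bounds for Depth-Two and Depth-Three Threshold Circuits, *Proceedings of the 48th ACM Symposium on Theory of Computing*, 633–643, 2016.

[9] Linial, N. and Radhakrishnan, J., Essential Covers of the Cube by Hyperplanes, *Journal of Combinatorial Theory, Series A*, **109**, 331–338, 2005.

[10] Newman, D.J., Rational Approximation to $|x|$, *Michigan Mathematical Journal*, **11**, 11–14, 1964.

[11] Paturi, R. and Saks, M.E., On Threshold Circuits for Parity, *Proceedings of the 31st Symposium on Foundations of Computer Science*, 397–404, 1990.

[12] Saito, M., Bernstein–Sato Polynomials of Hyperplane Arrangements, *Selecta Mathematica*, **22**, 2017–2057, 2016.

[13] Sauermann, L. and Xu, Z., Nondegenerate Hyperplane Covers of the Hypercube, *Electronic Journal of Combinatorics*, **33**(2), Paper 2.6, 2026.

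[14] Wang, Y. and Zhang, Z., Hypercube Edge Slicing: An $n^{1-o(1)}$ Lower Bound, arXiv:2612.20555, 2026.

[15] Zhou, H. and Li, J., ScaleShift: Base-Two Wire Lower Bounds for Threshold Circuits, arXiv:2612.00239, 2026.
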